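# Lifted Polyhedral Approximations of Certainty Equivalent Constraints: The Exponent 1/8

Claude

*Autonomous unpublished manuscript*

## Abstract

We study outer polyhedral approximations of a convex certainty equivalent constraint $w_0\ge v^{-1}\big(\sum_{j=1}^m p_jv(w_j)\big)$ on a bounded box. Vinel and Krokhmal showed that finitely many cutting planes give relative accuracy $\varepsilon$ if $v$ is asymptotic to a power at zero. For every increasing convex $v$ with $v(0)=0$ that makes the constraint convex, we obtain absolute accuracy $\varepsilon$ with $O(m\varepsilon^{-1/8}\log^7(1/\varepsilon))$ inequalities in a lifted space. The constant depends on $v$ and the box, and the exponent $1/8$ is optimal for this class. For relative accuracy we obtain the same optimal exponent if $v(t)=\alpha t^p(1+O(t^\gamma))$ at zero for some $\gamma>0$, and the exponent $9/8$ with no assumption at zero.

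**Keywords:** Mixed-integer nonlinear programming; certainty equivalent; quasi-arithmetic mean; cutting planes; extended formulations

## 1 Introduction: Problem Formulation and Main Results

This paper concerns the number of linear inequalities needed to replace the nonlinear constraint in the mixed-integer models of Vinel and Krokhmal (2017). Let $m\ge2$, let $p_1,\dots,p_m>0$ sum to one, and let $v:\mathbb R_+\to\mathbb R_+$ satisfy their assumptions:

(i) $v(0)=0$;

(ii) $v$ is strictly increasing and convex;

(iii) $M(\mathbf w):=v^{-1}\big(\sum_{j=1}^m p_jv(w_j)\big)$ is convex.

For $B>0$, the bounded $V$-set and its relative $\varepsilon$-relaxation are
$$V=\{\mathbf w\in[0,B]^{m+1}: w_0\ge M(\mathbf w)\},\qquad V_\varepsilon=\Big\{\mathbf w\ge0:(1+\varepsilon)v(w_0)\ge\sum_jp_jv(w_j)\Big\}.$$

Vinel and Krokhmal split the constraint into $m-1$ three-dimensional ones and add tangent cuts. Their Proposition 3.4 states that this procedure is finite on a bounded region if $v(t)=\alpha t^p+o(t^p)$ at zero. They remark that their proof cannot give a bound better than $O(\varepsilon^{-3/2})$.

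We use a different lifting. For a polyhedron $Q$, let $\operatorname{xc}(Q)$ be the least number of inequalities in a system of linear equations and inequalities whose solution set projects onto $Q$. Put $P=Bv''(B)/v'(B)$, which is well defined by Section 2. Logarithms in size bounds have base 2.

**Theorem 1.1.** *Assume (i)–(iii), $0<\varepsilon\le1/2$ and $0<\theta\le B/2$. There is a polytope $Q\subset[0,B]^{m+1}$ with*
$$V\subset Q\subset\{M(\mathbf w)\le(1+\varepsilon)w_0+\theta\},\qquad \operatorname{xc}(Q)\le C\,m\,\varepsilon^{-1/8}\log^7\frac{B}{\varepsilon\theta},$$
*where $C$ depends only on an upper bound for $P$.*

The choice $\theta=\varepsilon B$ gives absolute error $2B\varepsilon$. The next theorem gives relative accuracy all the way to the origin.

**Theorem 1.2.** *Assume (i)–(iii) and $0<\varepsilon\le1/2$, and put $L_*=\log\frac1{\varepsilon\min_jp_j}$. There is a polytope $Q$ with $V\subset Q\subset V_\varepsilon$ such that*

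*(a) $\operatorname{xc}(Q)=O(m\varepsilon^{-9/8}L_*^8)$ in all cases;*

*(b) $\operatorname{xc}(Q)=O(m\varepsilon^{-1/8}L_*^7)$ if $v(t)=\alpha t^p(1+O(t^\gamma))$ as $t\to0$, with $\alpha,\gamma>0$.*

*The constants depend only on $v$ and $B$. A cutting plane procedure in the lifted space terminates after at most $\operatorname{xc}(Q)$ cuts.*

**Theorem 1.3.** *Fix $m$ and the weights, and let $B=2$. There is a function $v$ satisfying (i)–(iii) and the condition in (b) with the following property. For all small $\varepsilon$, every polyhedron $Q$ with $V\subset Q\subset\{\mathbf w\ge0:M(\mathbf w)\le(1+\varepsilon)w_0+\varepsilon\}$ satisfies*
$$\operatorname{xc}(Q)=\Omega\big(\varepsilon^{-1/8}\log^{-3/2}(1/\varepsilon)\big).$$

By convexity, $(1+\varepsilon)v(t)\le v((1+\varepsilon)t)$, so this lower bound also covers every $Q$ between $V$ and $V_\varepsilon$. The exponent is therefore optimal in Theorems 1.1 and 1.2(b). We do not claim optimality in Theorem 1.2(a).

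Section 2 describes the admissible functions $v$. Section 3 reviews the literature and proves Theorem 1.1. Its main new step reduces a function of two variables to logarithmically many convex functions of one variable. Sections 4 and 5 prove Theorems 1.2 and 1.3. Three auxiliary lemmas are proved in the appendix.

## 2 Risk Tolerance and the Structure of $V$-Sets

If $v$ is linear, then $V$ is a polytope with $O(m)$ facets, so we exclude this case. We rescale to $B=1$. In Sections 2 and 3 we write $L=\log(1/(\varepsilon\theta))$, and implied constants depend only on a bound for $P$.

Assumption (iii) makes every weighted mean generated by $v$ convex (see also Chudziak et al., 2019). Indeed, consider the weights $a\in[0,1]$ for which $M_a(x,u)=v^{-1}(av(x)+(1-a)v(u))$ is convex. They form a closed set containing $0$, $1$ and $p_1$. By monotone composition, this set is closed under $(a,b)\mapsto p_1a+(1-p_1)b$. It is therefore $[0,1]$, and nesting gives means of any length.

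Páles and Pasteczka (2021, Theorem 3.1) prove that the equally weighted means of all lengths are convex if and only if $v$ is $C^2$ on $(0,\infty)$ with $v'\neq0$, and either $v''\equiv0$, or $v''$ never vanishes and the *risk tolerance* $R=v'/v''$ is positive and concave. We call a function of the latter kind that satisfies (i) and (ii) a *generator*. Put
$$\sigma=\ln v',\qquad q(t)=\frac t{R(t)},\qquad \varphi(x,u)=\frac{v(x)-v(u)}{v'(u)}.$$
Since $\sigma'=1/R$, every positive concave $R$ on $(0,\infty)$ determines a generator up to a factor. The function $\varphi$, which also appears in their proof, is convex as the limit of $(M_a(x,u)-u)/a$ when $a\to0$. For $w_0>0$ our constraint reads $\sum_jp_j\varphi(w_j,w_0)\le0$.

By concavity, $R$ and $q$ are nondecreasing, $0\le R'\le R/t$, and $q(st)\le sq(t)$ for $s\ge1$. Also $(tv')'=(1+q)v'$. Hence, wherever $q(t)=O(1)$,
$$v(t)\le tv'(t)=O(v(t)),\qquad v'(2t)=O(v'(t)).\tag{1}$$

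A *$K$-spline generator* is one whose risk tolerance is piecewise affine, with at most $K$ breakpoints in each interval $[t,2t]$. Away from the breakpoints, $|\sigma^{(i)}|=(i-1)!\,(R')^{i-1}/R^i$. So, wherever $q=O(1)$, for $1\le i\le4$,
$$t^i\sigma^{(i)}=O(1),\qquad t^iv^{(i)}=O(v),\qquad t^i(1/v')^{(i)}=O(1/v').\tag{2}$$

**Lemma 2.1.** *If $\varepsilon L\le1/4$, there is an $O(\varepsilon^{-1/4})$-spline generator $\tilde v$ with $\tilde R(1)=R(1)$ and*
$$|\tilde v(t)-v(t)|=O(\varepsilon L)\,(v(t)+v(\theta))\qquad(0\le t\le1).$$

The exponent $1/8$ will come from taking the square root of this number of pieces.

## 3 Lifted Outer Polyhedral Approximations

### 3.1 Existing Methods and Approach due to Yannakakis (1991)

Particular functions $v$ admit much smaller approximations than ours. Ben-Tal and Nemirovski (2001) obtain size $O(m\log(1/\varepsilon))$ for the second-order cone. Combined with their construction, the second-order conic approximations of Fawzi et al. (2019) and Ye and Xie (2021) give polylogarithmic size for exponential constraints on bounded ranges. Cutting planes for $p$-order cones are analyzed in Vinel and Krokhmal (2014).

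For general $v$, the best earlier bound known to us is that of Dudley (1974), which gives $O(1/\varepsilon)$ facets for Hausdorff error $\varepsilon$ in each three-dimensional set. Shitov's $O(n^{2/3})$ bound for lifts of $n$-gons gives $O(\varepsilon^{-1/3})$ for planar sets, but it does not apply to nonconic $V$-sets. Kwan, Sauermann and Zhao (2022) obtain square-root savings for random polytopes and cyclic polygons, and Black et al. (2026) use their method for virtual extensions of all polygons.

Following Yannakakis (1991), we construct lifts by factoring slacks. For a function $S(z,z')$ of a *row* $z$ and a *column* $z'$, let $\rho(S;\gamma)$ be the least $r$ such that
$$S(z,z')+\gamma=\sum_{i=1}^ra_i(z)b_i(z'),\qquad a_i,b_i\ge0.$$
We use the following rules.

- **(R1)** $\rho(S_1+S_2;\gamma_1+\gamma_2)\le\rho(S_1;\gamma_1)+\rho(S_2;\gamma_2)$. Increasing $\gamma$ costs at most one term.
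- **(R2)** Substituting a function of the row for $z$, or of the column for $z'$, does not increase $\rho$. Moreover, $\rho$ is subadditive over partitions of the rows or columns.
- **(R3)** If $0\le b(z')\le\bar b$, then $\rho(bS;\bar b\gamma)\le\rho(S;\gamma)+1$.
- **(R4)** If $|a(z)|\le1$ and $|b(z')|\le\gamma$, then $\rho(ab;\gamma)\le2$, because $2(ab+\gamma)=(1+a)(\gamma+b)+(1-a)(\gamma-b)$.
- **(R5)** If $S=a_0(z)+a_1(z)b(z')\ge0$ with $b$ bounded, then $\rho(S;0)\le2$. To see this, interpolate between $\inf b$ and $\sup b$.

Write $D_F(z,z')=F(z)-\ell_{z'}(z)$, where $\ell_{z'}$ is the affine tangent to $F$ at $z'$.

**Lemma 3.1.** *Let $F$ be convex and $C^1$ on a compact interval or rectangle $\Omega$. Some polytope $G$ with $\operatorname{xc}(G)\le\rho(D_F;\gamma)+5$ contains the graph of $F$ and lies in $\{(z,s):z\in\Omega,\ s\ge F(z)-\gamma\}$.*

*Proof.* Impose $z\in\Omega$, $s\le\max F$, $\xi\ge0$, and $s-\ell_{z'}(z)+\gamma=\sum_i\xi_ib_i(z')$ for all $z'\in\Omega$. Finitely many of these linear equations imply the rest. Points of the graph are feasible with $\xi_i=a_i(z)$. The equation with $z'=z$ gives $s\ge F(z)-\gamma$. ∎

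We also use the theorem of Balas (1998): for polytopes $Q_i$,
$$\operatorname{xc}\Big(\operatorname{conv}\bigcup_iQ_i\Big)\le\sum_i(\operatorname{xc}(Q_i)+1).\tag{3}$$

### 3.2 Functions of One Variable

**Lemma 3.2.** *Let $S(s,\pi)=\pi(s)$, where $s\in[0,1]$ and $\pi$ ranges over polynomials of degree at most three with $0\le\pi\le3$ on $[0,1]$. Then $\rho(S;O(\varepsilon))=O(L)$.*

The next proof adapts the blocking, coloring and subtraction scheme of Kwan, Sauermann and Zhao (2022).

**Lemma 3.3.** *Let $f$ be convex and $C^1$ on $[0,1]$ with $|f'|\le1$. Suppose $[0,1]$ splits into $K$ intervals, on each of which $f$ is within $\varepsilon$ of a polynomial of degree at most three. Then $\rho(D_f;O(\varepsilon))=O(\sqrt K L^3)$.*

*Proof.* After subdividing, assume $K=k^2$. Group the intervals into $k$ blocks, each of $k$ consecutive intervals. For a block $J$, let $\Delta J$ be the increment of $f'$ on $J$. Then $D_f\le|J|\Delta J\le2$ on $J\times J$.

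Blocks with $|J|\Delta J\le\varepsilon$ form one type. Any other block has type $(\lfloor\log|J|\rfloor,\lfloor\log\Delta J\rfloor)$. Color each block by its type and by its position, modulo 5, among the blocks of that type. There are $O(L^2)$ colors.

If $y,\hat x\in J$ and $x$ lies in another block of the same color, then
$$D_f(x,y)\ge D_f(\hat x,y)-\varepsilon.\tag{4}$$
This is clear for the first type. Otherwise four blocks $J^1,\dots,J^4$ of the same type lie, in this order, between $y$ and $x$, and
$$D_f(x,y)=\int_y^x(f'(t)-f'(y))\,dt\ge\sum_{a<b}|J^b|\,\Delta J^a\ge\tfrac64|J|\Delta J.$$

Describe $x$ by its block, the position $l\le k$ of its interval within the block, and its relative position $s\in[0,1]$ within the interval. For $y\in J$, let $\hat x$ be the point of $J$ with the same $l$ and $s$, and let $\pi$ be the polynomial approximating $f$ there. Put
$$\Gamma(x,y)=\pi(\hat x)-\ell_y(\hat x)+\varepsilon$$
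if the blocks of $x$ and $y$ have the same color, and $\Gamma=0$ otherwise. Once $l$ and the color of $x$ are fixed, each column of $\Gamma$ is a polynomial in $s$ of the kind in Lemma 3.2. Thus $\rho(\Gamma;O(\varepsilon))=O(kL^3)$.

Now fix $J$ and consider $D_f+3\varepsilon-\Gamma$ on the columns $y\in J$. On rows of the same color it equals
$$f(x)-\pi(\hat x)-f'(y)(x-\hat x)+2\varepsilon.$$
This is nonnegative by (4), or because $\hat x=x$ when $x$ belongs to $J$. So (R5) applies. The remaining rows lie to the left or right of $J$. With $c$ the corresponding endpoint of $J$, the identity
$$D_f(x,y)=D_f(x,c)+D_f(c,y)+|x-c|\,|f'(c)-f'(y)|$$
gives $O(1)$ nonnegative terms. Summing over $J$ yields $\rho(D_f-\Gamma;3\varepsilon)=O(k)$. ∎

**Corollary 3.4.** *Let $K\ge\varepsilon^{-1/4}$, and let $F$ be convex and $C^1$ on a closed subinterval of $[t/2,2t]$. Suppose that, apart from $O(K)$ points, $F$ is $C^4$ and $t|F'|+t^4|F^{(4)}|=O(A)$. Then $\rho(D_F;O(\varepsilon A))=O(\sqrt KL^3)$.*

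*Proof.* Cut at the exceptional points and at spacing $\varepsilon^{1/4}t$. Cubic Taylor polynomials then have error $O(\varepsilon A)$. Rescale and apply Lemma 3.3. ∎

### 3.3 Binary Search along the Flow of the Risk Tolerance

Let $v$ be a spline generator. Wherever they are defined, put
$$T_tu=\sigma^{-1}(\sigma(u)+t),\qquad H_t(u)=\varphi(T_tu,u)-e^tT_tu.$$
Since $\partial_tT_tu=R(T_tu)$, differentiation in $t$ shows that $H_t(u)=-u-\int_0^te^sT_su\,ds$. The map $T_t$ is $C^1$ in $u$. If neither $u$ nor $T_tu$ is a breakpoint, then
$$T_t^{(i)}(u)=\frac{R(T_tu)}{R(u)^i}\prod_{l=1}^{i-1}\big(R'(T_tu)-lR'(u)\big).\tag{5}$$
Thus $T_t$ is concave for $t\ge0$ and convex for $t\le0$. It follows that $H_t$ is convex for both signs of $t$.

Let $\psi(x,u)=\varphi(x,u)-x+u$ and $S=D_\varphi=D_\psi$. Put $\beta(x,u)=-\psi_u(x,u)=\varphi(x,u)/R(u)$. The definitions give
$$\varphi(x,u)=e^t\psi(x,T_tu)+e^tx+H_t(u),$$
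and therefore
$$S(x,u;x',u')=e^tS(x,T_tu;x',T_tu')+D_{H_t}(u,u')-e^t\beta(x',T_tu')D_{T_t}(u,u').\tag{6}$$
If $t$ lies between $0$ and $\sigma(x')-\sigma(u')$, the last two terms are nonnegative multiples of slacks of convex functions of one variable. We iterate this identity.

**Proposition 3.5.** *Let $v$ be a $K$-spline generator with $K\ge\varepsilon^{-1/4}$. Suppose $q(u_0)\le2q(x_0)$ and $q(x_0)\le2P$. For a sufficiently small $\eta=\eta(P)\in(0,1/4]$, on the rectangle $[x_0,(1+\eta)x_0]\times[u_0,(1+\eta)u_0]$ we have*
$$\rho(S;O(\varepsilon LW))=O(\sqrt KL^4),\qquad W=\frac{v(x_0)+v(u_0)}{v'(u_0)}.$$

*Proof.* **Step 1: local estimates.** Put $\tau=\sigma(x)-\sigma(u)$ and $\tau'=\sigma(x')-\sigma(u')$. Both range over one interval of length at most $h=3\eta q(x_0)$.

On $[x_0/2,2x_0]$ we have $\sigma'\ge q(x_0)/(2x_0)$. So, for small $\eta$, every value within $50h$ of $\sigma(x_0)$ is attained within $300\eta x_0$ of $x_0$. Let
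$$Y=\{y:|\sigma(y)-\sigma(x_0)|\le40h\},\qquad R_0=R(x_0),\qquad\lambda=v'(x_0)/v'(u_0).$$
By (1), $\lambda x_0=O(W)$.

For $x,y\in Y$ and $a=\sigma(x)-\sigma(y)$, we have $x-y=\int_0^aR(T_sy)\,ds$ and $\psi(x,y)=\int_0^a(e^s-1)R(T_sy)\,ds$. Hence, up to factors $1+O(\eta)$,
$$x-y\approx R_0a,\qquad\psi(x,y)\approx R_0a^2/2,\qquad\beta(x,y)\approx a.\tag{7}$$

**Step 2: a telescoping sum.** Split the columns by the sign of $\tau'$. Put $h_k=2^{-k}h$ if $\tau'\ge0$, and $h_k=-2^{-k}h$ otherwise. For $0\le k\le n=\lceil\log(1/\varepsilon)\rceil$, let $i_k=\lfloor\tau/h_k\rfloor$ and $i_k'=\lfloor\tau'/h_k\rfloor$. Let $j_k\in\{-32,\dots,31\}$ be congruent to $i_k-i_k'$ modulo 64. Define
$$g_k=i_k'h_k,\qquad\nu_k=(i_k-i_k'-j_k)h_k\in64h_k\mathbb Z,\qquad r_k=\tau-\tau'-\nu_k.$$
Then $|j_0|\le1$, $\nu_0=0$, and
$$|r_k/h_k-j_k|<1.\tag{8}$$

Set $g_{-1}=\nu_{-1}=0$, and put
$$t_k=g_{k+1}-g_k,\qquad y_k=T_{g_k+\nu_k}u,\qquad\hat y_k=T_{t_k}y_k,\qquad y_k'=T_{g_k}u'.$$
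For $k\ge0$, the $\sigma$-values of $y_k$ and $\hat y_k$ are within $34|h_k|$ of $\sigma(x)$, and that of $y'_k$ is within $|h_k|$ of $\sigma(x')$. All three points therefore lie in $Y$. Each $t_k$ lies between $0$ and $\sigma(x')-\sigma(y_k')$.

At level $k\ge0$, split the columns into 128 classes according to $i'_{k+1}$ modulo 128. Within a class, $t_k$ is constant, and $j_k,j_{k+1},y_k,\hat y_k,y_{k+1}$ depend only on the row. At level $-1$, split according to the at most two values of $t_{-1}$.

Let $Z_k=e^{g_k}S(x,y_k;x',y_k')$ and $\beta_k=\beta(x',y_k')$. By (6), $Z_k=Z_{k+1}+N_k+E_k$, where
$$N_k=e^{g_k}D_{H_{t_k}}(y_k,y_k')-e^{g_{k+1}}\beta_{k+1}D_{T_{t_k}}(y_k,y_k'),$$
$$E_k=e^{g_{k+1}}\big[\psi(x,\hat y_k)-\psi(x,y_{k+1})+\beta_{k+1}(\hat y_k-y_{k+1})\big].$$
The terms $E_k$ may be negative. To compensate, let $\Pi_k=100R_0e^{g_k}h_k^2$ if $|j_k|\ge24$, and $\Pi_k=0$ otherwise. Since $E_{-1}=\Pi_0=0$,
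$$S=\sum_{k=-1}^{n-1}N_k+\sum_{k=0}^{n-1}(E_k-\Pi_k+\Pi_{k+1})+(Z_n-\Pi_n).\tag{9}$$

**Step 3: the first sum.** The functions in $N_k$ are evaluated on $Y$ if $k\ge0$, and on $[u_0,(1+\eta)u_0]$ if $k=-1$. In both cases $T=T_{t_k}$ maps the domain to within $300\eta x_0$ of $x_0$, and $q(y)=O(q(Ty))$. Consequently
$$R'(Ty)\le R(Ty)/Ty=O(R(y)/y).$$
For $1\le i\le4$, formula (5) gives $y^iT^{(i)}(y)=O(x_0)$. Then (1), (2) and the chain rule give
$$y^iH_{t_k}^{(i)}(y)=O\Big(\frac{v(Ty)+v(y)}{v'(y)}\Big).$$
The right side is $O(x_0)$ for $k\ge0$ and $O(W)$ for $k=-1$. The column multipliers in $N_k$ are $O(\lambda)$, except for $e^{g_{-1}}=1$. By the observation after (6), Corollary 3.4 applies to $H_{t_k}$ and to $\pm T_{t_k}$. Rules (R1)–(R3) yield $\rho(N_k;O(\varepsilon W))=O(\sqrt KL^3)$.

**Step 4: the second sum.** We claim that $E_k-\Pi_k+\Pi_{k+1}\ge0$. Write $a=|r_k/h_{k+1}|$ and $b=|r_{k+1}/h_{k+1}|$. By (8), $a<66$ and $b<33$.

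If $\nu_k=\nu_{k+1}$, then $E_k=0$ and $a=b$. By (8), $|j_k|<18$, so $\Pi_k=0$ and the claim holds.

Otherwise $a+b\ge64$. With $s=\tau'-g_{k+1}$ we have
$$\sigma(x)-\sigma(\hat y_k)=r_k+s,\qquad\sigma(x)-\sigma(y_{k+1})=r_{k+1}+s,\qquad\sigma(x')-\sigma(y'_{k+1})=s.$$
Substitute these into (7). The leading terms containing $s$ cancel, and
$$\frac{E_k-\Pi_k+\Pi_{k+1}}{\frac12R_0e^{g_{k+1}}h_{k+1}^2}=a^2-b^2-800\cdot\mathbf 1_{|j_k|\ge24}+200\cdot\mathbf 1_{|j_{k+1}|\ge24}+O(\eta).$$
Apart from the term $O(\eta)$, the right side is bounded below as follows.

- If $|j_k|\ge24$, then $a>46$, and it is at least $46^2-33^2-800=227$.
- If $|j_k|<24\le|j_{k+1}|$, then $a>31$, and it is at least $31^2-33^2+200=72$.
- If $|j_k|,|j_{k+1}|<24$, then $b<24$ and $a>40$, and it is at least $1024$.

This proves the claim for small $\eta$. Within a column class, $e^{-g_{k+1}}(E_k-\Pi_k+\Pi_{k+1})$ is affine in $\beta_{k+1}$, with coefficients depending only on the row. By (R5), each summand is a sum of $O(1)$ nonnegative products.

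**Step 5: the remainder.** Fix $i_n'$ modulo 64 and expand $Z_n$ using $S=D_\psi$. At the level-$n$ points, $\psi=O(R_0h_n^2)$ and $\nabla\psi=O(|h_n|)$, while the coordinates are $O(x_0)$. Also $R_0h=3\eta x_0$. Thus $Z_n-\Pi_n$ is a sum of $O(1)$ products of a row function and a column function, whose suprema multiply to $O(\varepsilon\lambda x_0)$. By (R4), $\rho(Z_n-\Pi_n;O(\varepsilon W))=O(1)$.

Adding the $O(L)$ terms of (9) completes the proof. ∎

### 3.4 Lifted Approximation of the $V$-Set

*Proof of Theorem 1.1.* Assume for now that $\varepsilon L$ is smaller than a suitable constant. Take $\tilde v$ from Lemma 2.1, with $K=\Theta(\varepsilon^{-1/4})$. Cover $[\theta,1]$ by $O(L)$ intervals $U=[c,(1+\eta)c]$ with $\theta\le c\le1$, and fix one of them.

**Step 1: a change of variable.** The hypothesis $q(u_0)\le2q(x_0)$ can fail for small $x_0$, so we modify the generator below $c$. Let $b$ be the right derivative of $\tilde R$ at $c$. Put $d=\min\{c,\tilde R(c)/b-c\}\in[0,c]$, with $d=c$ if $b=0$, and put $u_0=c+d$. Define
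$$R_1(s)=\begin{cases}\tilde R(c)+b(s-u_0),&0<s\le u_0,\\ \tilde R(s-d),&s\ge u_0.\end{cases}$$
This function is positive and concave. Let $v_1$ be its generator, normalized by $v_1'(u_0)=\tilde v'(c)$. It is a $2K$-spline generator, and $q_1\le2P$ on $(0,1+d]$.

Moreover, $q_1(u_0)\le2q_1(x_0)$ for every $x_0>d$. For $x_0\ge u_0$ this follows from monotonicity. For $x_0<u_0$, either $d<c$ and $q_1$ is constant on $(0,u_0]$, or $d=c$ and $x_0\ge u_0/2$.

Put $\kappa=v_1(u_0)-\tilde v(c)$ and $\chi(t)=v_1^{-1}(\tilde v(t)+\kappa)$. For $t\le c$ we have $R_1(t+d)\ge\tilde R(t)$, and hence $v_1'(t+d)\ge\tilde v'(t)$. Together with (1), this gives
$$0\le\kappa=O(\tilde v(c)),\qquad\chi(t)\ge t+d,$$
and $\chi(t)=t+d$ for $t\ge c$.

The $C^1$ function $\chi$ is convex. Indeed, $R_1(\chi)v_1'(\chi)-\tilde R\tilde v'$ vanishes at $c$ and has derivative $(b-\tilde R')\tilde v'\le0$ on $(0,c)$. It is therefore nonnegative there, so
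$$(\ln\chi')'=\frac1{\tilde R}-\frac{\tilde v'}{R_1(\chi)v_1'(\chi)}\ge0.$$
In particular, $0<\chi'\le1$. Differentiate $\ln\chi'=\tilde\sigma-\sigma_1(\chi)$ and use (2) and $\chi\ge t$. Inductively, $\chi^{(i)}(t)=O(t^{1-i})$ for $1\le i\le4$, away from $c$ and the breakpoints.

**Step 2: two polytopes.** Apply Corollary 3.4 and Lemma 3.1 on dyadic subintervals of $[\varepsilon c,c]$. Add the affine part of $\chi$ and use (3). This gives a polytope $G_\chi$ with $\operatorname{xc}(G_\chi)=O(\sqrt KL^4)$ that contains the graph of $\chi$ on $[\varepsilon c,1]$. Its points $(t,y)$ satisfy $y\ge\chi(t)-O(\varepsilon c)$.

Next, cover $[d+\varepsilon c,1+d]$ by $O(L)$ intervals $[x_0,(1+\eta)x_0]$ and apply Proposition 3.5 to $v_1$. On each rectangle,
$$W=O\Big(\varphi_1(x,u)+\frac{2v_1(u)}{v_1'(u)}\Big)=O(\varphi_1(x,u)+5c).$$
Lemma 3.1 and (3) give a polytope $G_\varphi$ with $\operatorname{xc}(G_\varphi)=O(\sqrt KL^5)$ that contains the graph of $\varphi_1$ on $[d+\varepsilon c,1+d]\times(U+d)$. Its points $(x,u,s)$ satisfy the convex inequality
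$$s\ge(1-\xi)\varphi_1(x,u)-5\xi c,\qquad\xi=O(\varepsilon L)\le\tfrac12.\tag{10}$$

**Step 3: the system for $U$.** Let $Q_U$ consist of those $\mathbf w\in[0,1]^{m+1}$ with $w_0\in U$ for which there exist $t_j,y_j,s_j$ with
$$t_j\ge w_j,\qquad(t_j,y_j)\in G_\chi,\qquad(y_j,w_0+d,s_j)\in G_\varphi,\qquad\sum_jp_js_j\le C_1\varepsilon Lc.$$

Suppose $\mathbf w\in V$ and $w_0\in U$. Choose $t_j=\max\{w_j,\varepsilon c\}$, $y_j=\chi(t_j)$ and $s_j=(\tilde v(t_j)-\tilde v(w_0))/\tilde v'(w_0)$. Lemma 2.1 and $\tilde v(\varepsilon c)\le\varepsilon\tilde v(c)$ give $\sum_jp_j\tilde v(t_j)\le(1+O(\varepsilon L))\tilde v(w_0)$. By (1), $\mathbf w\in Q_U$ if the constant $C_1$ is large enough.

Conversely, let $\mathbf w\in Q_U$. From (10) and (1),
$$\sum_jp_jv_1(y_j)\le\kappa+(1+O(\varepsilon L))\tilde v(w_0).$$
Again by (1),
$$\tilde v(w_j)+\kappa\le v_1(y_j+O(\varepsilon c))\le(1+O(\varepsilon))v_1(y_j)+O(\varepsilon\tilde v(c)).$$
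Since $\kappa=O(\tilde v(w_0))$, these inequalities and Lemma 2.1 give $\sum_jp_jv(w_j)\le(1+O(\varepsilon L))v(w_0)$. Hence $M(\mathbf w)\le(1+O(\varepsilon L))w_0$.

**Step 4: the union.** For $w_0\le\theta$, use the product of $[0,\theta]$ with the slice $w_0=\theta$ of the first $Q_U$. Let $Q$ be the convex hull of this set and all the $Q_U$. By convexity of $M$ and (3),
$$V\subset Q\subset\{M(\mathbf w)\le(1+O(\varepsilon L))w_0+2\theta\},\qquad\operatorname{xc}(Q)=O(m\varepsilon^{-1/8}L^6).$$
Finally, replace $\theta$ by $\theta/2$ and $\varepsilon$ by $\varepsilon/(C_2L)$, with $C_2$ a large constant. This secures the initial smallness assumption and the required accuracy. It changes $L$ by a bounded factor, so the size is $O(m\varepsilon^{-1/8}L^{6+1/8})$. ∎

## 4 Relative Accuracy and the Cutting Plane Procedure

Near the origin, Vinel and Krokhmal (2017) use the tangent $p$-order cone. We extend this idea by using cones over several slices of $V$.

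*Proof of Theorem 1.2.* Put $e(t)=tv'(t)/v(t)$. Since
$$\frac1{e(t)}=\int_0^1\exp\Big(-\int_s^1q(tz)\,\frac{dz}z\Big)ds,$$
the function $e$ is nondecreasing. It takes values in $[1,1+P]$ on $(0,1]$.

Let $s_*=1/\min_jp_j$. For $0<c\le1/s_*$ put $v_c(s)=v(cs)/v(c)$, and for $c=0$ take the limit $s^{e(0+)}$. Then $\ln v_c(s)=\int_1^se(cz)\,dz/z$. So $\Phi(c)=\ln v_c(s_*)$ is continuous and nondecreasing, and
$$v_{c'}(s)\le\exp(\Phi(c')-\Phi(c))\,v_c(s)\qquad(c\le c',\ 0\le s\le s_*).\tag{11}$$

Apply Theorem 1.1 to $v_c$, with box size $s_*$ and $\theta=\varepsilon$. Its parameter is at most $P$. The slice $w_0=1$ is a polytope $A_c\subset[0,s_*]^m$ with $\operatorname{xc}(A_c)=O(m\varepsilon^{-1/8}L_*^7)$ and
$$\Big\{\mathbf s\ge0:\sum_jp_jv_c(s_j)\le1\Big\}\subset A_c\subset\Big\{\sum_jp_jv_c(s_j)\le1+O(\varepsilon)\Big\}.$$
The left set lies in the box because $v_c(s)\ge s$ for $s\ge1$.

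Given $0<c_*\le1/s_*$, split $[0,c_*]$ into at most $1+(\Phi(c_*)-\Phi(0))/\varepsilon$ intervals $[c,c']$ with $\Phi(c')-\Phi(c)\le\varepsilon$. For each interval take the polytope
$$\{w_0(1,\mathbf s):c\le w_0\le c',\ \mathbf s\in A_c\},$$
which is the convex hull of two scaled copies of $A_c$. It contains the part of $V$ with $w_0\in[c,c']$, since $V$ is convex and contains the origin. For $c=0$ this follows by passing to the limit. By (11), its points satisfy $M(\mathbf w)\le(1+O(\varepsilon))w_0$.

For $w_0\ge c_*$, Theorem 1.1 with $\theta=\varepsilon c_*$ gives the same inequality. By (iii) and (1), the convex hull of all these pieces lies in $V_{O(\varepsilon)}$.

For (a), take $c_*=1/s_*$, which gives $O(L_*/\varepsilon)$ pieces. For (b), take $c_*=\varepsilon^{1/\gamma}/s_*$. Then $\Phi(c_*)-\Phi(0)=O(\varepsilon)$, so there are $O(1)$ pieces. Rescaling $\varepsilon$ by a constant proves both size bounds.

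For the cutting plane procedure, start the master problem with the equations of the lifted description of $Q$ and the bounds $0\le w_j\le B$. Whenever its solution has $\mathbf w\notin V_\varepsilon$, some inequality of the description is violated, and we add it. No inequality is added twice, and no point of $V$ is excluded. After at most $\operatorname{xc}(Q)$ cuts, the master problem is infeasible or has a solution with $\mathbf w\in V_\varepsilon$. ∎

## 5 Optimality of the Exponent

We use the rounding and counting method of Rothvoß (2013) and Fiorini, Rothvoß and Tiwary (2012).

**Lemma 5.1.** *For $0<\varepsilon\le1/2$ and $r\ge1$, the nonempty polygons $A\subset[0,2]^2$ with $\operatorname{xc}(A)\le r$ can be divided into $\exp(O(r^2\log(r/\varepsilon)))$ classes, each of Hausdorff diameter at most $2\varepsilon$.*

*Proof of Theorem 1.3.* Start with $\bar v(t)=(t-1)e^t+1$. Its risk tolerance $t/(1+t)$ has negative second derivative. For $k\ge1$, divide $I_k=[1+\frac1{k+1},1+\frac1k]$ into $2^k$ cells of length $\delta_k=2^{-k}/(k(k+1))$.

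Fix a smooth function $b$ supported inside $(0,1)$ with $b(1/2)=1$. For any selection of cells, obtain $v$ from $\bar v$ by adding $\zeta\delta_k^4b((t-a)/\delta_k)$ on each selected cell $[a,a+\delta_k]$. The perturbation is $C^3$ with Lipschitz third derivative, and its derivatives up to order four are $O(\zeta)$. For a small fixed $\zeta>0$, the ratio $v'/v''$ is therefore still positive and concave. Every selection thus gives a generator, and $v(t)=\frac12t^2(1+O(t))$ at zero.

The function $F(t)=v^{-1}(p_1v(t))$ is convex, increasing and at most $t$, so it is 1-Lipschitz. For large $k$, it is below 1 on $I_k$, whatever the selection. There it equals $\bar v^{-1}(p_1v(t))$ and depends only on the selection in $I_k$. Two different selections in $I_k$ give functions $F$ that differ by at least $8\varepsilon_k$ at some cell midpoint, where $\varepsilon_k=p_1\zeta\delta_k^4/(8\bar v'(1))$.

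Let $Q$ be as in the theorem, with $\varepsilon\le\varepsilon_k$ and $\operatorname{xc}(Q)\le r$. Restrict it to $w_1\in I_k$, $w_0\in[0,2]$ and $w_2=\dots=w_m=0$. The resulting polygon has extension complexity at most $r+4$. It contains the graph of $F$ on $I_k$ and lies above $F-3\varepsilon_k$.

If two such polygons are within Hausdorff distance $2\varepsilon_k$, their functions $F$ differ by at most $7\varepsilon_k$ on $I_k$, so the selections coincide. If all $2^{2^k}$ selections admit such a polygon, Lemma 5.1 gives $2^k=O(r^2\log(r/\varepsilon_k))$. Some selection in $I_k$ therefore forces $r=\Omega(2^{k/2}k^{-1/2})$.

Make such a selection for every large $k$. For $\varepsilon_{k+1}<\varepsilon\le\varepsilon_k$ we have $\varepsilon^{-1/8}=\Theta(k2^{k/2})$ and $k=\Theta(\log(1/\varepsilon))$, which gives the claim. ∎

## 6 Conclusions

On a bounded box, $1/8$ is the exact worst-case exponent for lifted polyhedral approximation of a convex certainty equivalent constraint with absolute error. It is also exact for relative error under the condition in Theorem 1.2(b). Without that condition, the exponent for relative error lies between $1/8$ and $9/8$, and we leave its value open. Our bounds count inequalities with real coefficients in a new lifting. They do not bound the iterations of the original tangent-cut procedure, and we make no claim about practical running times.

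## A Proofs of the Auxiliary Lemmas

*Proof of Lemma 2.1.* Let $\delta=\varepsilon^{1/4}$, and let $a$ be the largest power of two not exceeding $\varepsilon\theta$. The nonnegative measure $\mu=-R''$ satisfies $\mu((t,2t))\le R(t)/t$. So each dyadic interval $[t,2t]\subset[a,1]$ can be cut at $O(1/\delta)$ nodes into open cells $J$ with
$$|J|\le\delta t,\qquad\mu(J)\le\delta R(t)/t.$$
On $J$, the function $R$ equals its chord plus $\int_JG(\cdot,s)\,d\mu(s)$, where the Green's function $G$ satisfies $0\le G\le|J|$.

By Richter's theorem (1957), the integrals of four integrable functions against a finite positive measure on $J$ are matched by a positive measure with at most four atoms in $J$. Replace $\mu|_J$ by such a measure, and call the resulting function $\tilde R$. We preserve the mass, the first moment, and the two further integrals needed to ensure
$$\int_J\frac{R-\tilde R}{R^2}=\int_Jv\,\frac{R-\tilde R}{R^2}=0.\tag{12}$$
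Values and one-sided slopes at the nodes are unchanged, so $\tilde R$ is concave. Also $|\tilde R-R|\le\delta^2R$. Extend $\tilde R$ affinely beyond $[a,1]$. The extensions are supporting lines of $R$, so they are positive on $(0,\infty)$. Normalize $\tilde v$ by $\tilde v'(a)=v'(a)$.

On $[a,1]$ we have $\tilde\sigma-\sigma=e_1+e_2$, where
$$e_1(t)=\int_a^t\frac{R-\tilde R}{R^2},\qquad e_2(t)=\int_a^t\frac{(R-\tilde R)^2}{R^2\tilde R}=O(\varepsilon L).$$
By (12), $e_1$ vanishes at the nodes, so $e_1=O(\delta^3)$. Integration by parts gives $\int_Jv'e_1=0$ for each cell. In $\int_a^tv'e_1$ only the last, incomplete cell contributes, and it contributes $O(\delta^4v(t))$.

Since $\tilde v'=v'(1+e_1+O(\varepsilon L))$, it follows that
$$\tilde v(t)-v(t)=\tilde v(a)-v(a)+O(\varepsilon Lv(t)).$$
On $[0,a]$, both functions are at most $av'(a)=O(\varepsilon v(\theta))$. ∎

*Proof of Lemma 3.2.* By Lukács's theorem (Szegő, 1975, Theorem 1.21.1), $\pi(s)=sA_1(s)^2+(1-s)A_2(s)^2$ with $A_1,A_2$ affine. Their coefficients are bounded because $\pi\le3$. It suffices to treat $A(s)^2$ for such an affine $A$.

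If $A$ has constant sign on $[0,1]$, then $A^2$ is a nonnegative combination of $s^2$, $s(1-s)$ and $(1-s)^2$. Otherwise $A^2$ is a bounded multiple of $(s-s')^2$ with $s'\in[0,1]$.

For this case we use the folding idea of Ben-Tal and Nemirovski (2001), in the form
$$(a-b)^2=(|a|-|b|)^2+4(a_+b_-+a_-b_+).$$
Centered at the midpoint of the current interval, this identity halves the interval at the cost of two nonnegative products. After $O(L)$ steps, (R4) absorbs the remainder. ∎

*Proof of Lemma 5.1.* Let $h$ be the support function of $A$. Farkas's lemma, applied to a lifted description, gives
$$h(\mathbf a)-\mathbf a^\top\mathbf z=\boldsymbol\alpha(\mathbf z)^\top\boldsymbol\beta(\mathbf a)\qquad(\mathbf z\in A,\ \|\mathbf a\|=1),$$
with $\boldsymbol\alpha,\boldsymbol\beta\in\mathbb R_+^{r+1}$. The left side is at most 3, so we may scale the factors to have $\alpha_i\le1$ and $\beta_i\le3$.

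From the vectors $(\mathbf a,\boldsymbol\beta(\mathbf a),h(\mathbf a))\in[-3,3]^{r+4}$, choose a basis of their span whose volume is at least half the supremum. By Cramer's rule, each of these vectors is a combination of the basis with coefficients at most 2 in absolute value. Round the basis entries to multiples of $\gamma=\varepsilon/(4(r+6)^2)$. There are $\exp(O(r^2\log(r/\varepsilon)))$ possible results.

Let $A'$ be the set of $\mathbf z\in[0,2]^2$ for which some $\boldsymbol\alpha\in[0,1]^{r+1}$ satisfies
$$|\mathbf a^\top\mathbf z+\boldsymbol\beta^\top\boldsymbol\alpha-h|\le(r+6)\gamma$$
for every rounded basis vector $(\mathbf a,\boldsymbol\beta,h)$. Then $A\subset A'$. Every $\mathbf z\in A'$ satisfies $\mathbf a^\top\mathbf z\le h(\mathbf a)+4(r+4)(r+6)\gamma$ for all unit vectors $\mathbf a$, so it is within $\varepsilon$ of $A$. As $A'$ depends only on the rounded basis, the lemma follows. ∎
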